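\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Ass}{Assumption}

\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\TV{\mathrm{TV}}
\def\mA{\mathcal{A}}
\def\mJ{\mathcal{J}}
\def\mN{\mathcal{N}}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\bc{\mathbf c}\def\bg{\mathbf g}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
\def\bB{\mathbf B}\def\bD{\mathbf D}\def\bF{\mathbf F}\def\bH{\mathbf H}
\def\bI{\mathbf I}\def\bL{\mathbf L}\def\bM{\mathbf M}\def\bT{\mathbf T}
\def\bV{\mathbf V}\def\bW{\mathbf W}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\bPhi{\bm\Phi}\def\bSigma{\bm\Sigma}\def\bGamma{\bm\Gamma}\def\bDelta{\bm\Delta}
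\def\beps{\bm\epsilon}\def\bet{\bm\eta}\def\bgamma{\bm\gamma}
\def\bpsi{\bm\psi}\def\bzeta{\bm\zeta}\def\bxi{\bm\xi}
\def\wh{\widehat}\def\wt{\widetilde}

\begin{document}

\title{\bf Sparse covariate effects on a dense Cholesky factor: what can be learned under constant error variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance regression through the modified Cholesky decomposition is used to find the edges of a network whose strength depends on covariates. Its high-dimensional theory requires the population-level network to be sparse, in addition to the covariate effects. We determine what can be learned when the population-level factor may be dense. We assume $p$ ordered responses with known means, $q$ bounded and well-conditioned covariates, sub-Gaussian errors independent of the covariates, and covariance eigenvalues in $[1/\kappa,\kappa]$. With $s$ nonzero effects and $n\gtrsim s\log(npq)+\log^2(npq)$ subjects, the sparse group lasso estimates the matrix of effects up to left multiplication by a unit lower triangular matrix, with row-wise error of order $\{s\log(npq)/n\}^{1/2}$. This ambiguity is exact. When $n^{1+\delta}\le p\le\exp(n^{1/3})$, two fixed arrays of effects among the last responses can be told apart for every $\kappa$ if and only if no such multiplication relates them. Finally, for fixed $s\ge2$ and $\log q\le n^{1/3}$, the effects themselves can be estimated with vanishing minimax risk if and only if $p\le n^{1+o(1)}$. For $p=n^{1+\delta}$ and large $n$, that risk is of order $\{(\kappa-1)/(\kappa+1)\}^{1/\delta}$.
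\end{abstract}

\section{Introduction}

The dependence among a set of measurements often varies from subject to subject. In genetics, a variant that changes the co-expression of two genes is called a co-expression quantitative trait locus. An analyst looking for such loci asks which variants matter, which regulators they act through, and which edges of the gene network they change. Each variant plausibly changes only a few edges. It is much less clear that the network itself is sparse, since shared cell states and pathways can link a gene weakly to thousands of others.

Covariates have been brought into covariance matrices through the matrix logarithm \citep{chiu}, quadratic forms \citep{hoff} and Gaussian graphical regression \citep{zhangli}. \citet{kim} extended the modified Cholesky decomposition of \citet{pour} by making the Cholesky factor linear in the covariates. Their model is always positive definite, and each coefficient is the effect of one covariate on one directed edge. They established an $\ell_2$ rate for a sparse group lasso estimator. The sparsity level in their theorem counts the edges of the population-level network together with the covariate effects, and the total must be $o(n^{1/6})$. The theorem therefore does not say what the estimated effects mean when the baseline is dense, or whether another method could recover them.

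Work on two-sample problems suggests that a dense baseline might be harmless. A sparse difference of two dense precision matrices can be estimated directly \citep{zhao}, and \citet{wang} pursued the same aim for causal graphs. A sparse change in a dense regression vector can be estimated when the design covariance does not change \citep{cho}. Neither form of sparsity argument applies here. Changing one Cholesky coefficient changes the precision matrix along an entire row of the baseline factor, and it also changes the design of every later regression. On the negative side, \citet{verz} showed that the signal-to-noise ratio of a dense regression with unknown design covariance cannot be estimated consistently when $p\ge n^{1+\delta}$. \citet{kong} showed that a fixed accuracy is nevertheless attainable with $n=o(p)$.

In this paper, we settle the question for the model with errors independent of the covariates, under the regularity conditions in Section \ref{sec:theory}. There are three results.

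First, the estimator of \citet{kim} has a guarantee that needs no sparsity of the baseline. Its estimates of the baseline and of the effects can both be inconsistent, but their errors cancel. It recovers the effects at the usual lasso rate, up to adding multiples of earlier rows to later rows (Theorem \ref{thm1}). Under a minimum signal condition, this identifies the effective covariates, the regulators they act through and the first target of each effect. A refit then gives positive definite subject-level covariance estimates that are entrywise consistent for fixed sparsity (Corollary \ref{cor1}). A low-dimensional relative of this cancellation is the robustness of least squares interaction coefficients to endogeneity \citep{bun}.

Second, when $p\ge n^{1+\delta}$, no method can resolve the remaining ambiguity for all bounded condition numbers (Theorem \ref{thm2}). For example, it may be impossible to decide whether a variant changes one edge or two, although all confounders are measured and the ordering is known.

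Third, for a fixed number of effects and $p=n^{1+\delta}$, we find the minimax risk up to constants that do not depend on $\delta$ (Theorem \ref{thm3}). The upper bound adapts the polynomial method of \citet{kong}. The lower bound comes from a chain of weak factors, which we analyze by the information percolation method of \citet{poly} and \citet{abbe}. It holds for every $\kappa>1$ and matches the Chebyshev rate of the upper bound.

Section \ref{sec:model} sets out the model, and Section \ref{sec:est} describes the estimators. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Materials that follow.

\section{Modified Cholesky Decomposition with a Dense Baseline}
\label{sec:model}

For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise. We write $[p]=\{1,\ldots,p\}$ and use $\TV$ for total variation distance. A unit lower triangular matrix has ones on its diagonal.

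Let $\by\in\mathbb R^p$ be the ordered, demeaned responses and let $\bx\in\mathbb R^q$ be the covariates. The model is
\begin{equation}\label{model}
\bT(\bx)\by=\beps,\qquad \bT(\bx)=\bT_0-\sum_{k=1}^q x_k\bPhi_k,\qquad
\bSigma(\bx)=\bT(\bx)^{-1}\bD\,\bT(\bx)^{-\top}.
\end{equation}
Here $\bT_0$ is unit lower triangular, each $\bPhi_k$ is strictly lower triangular, and $\bD=\Cov(\beps)$ is diagonal. This is the model of \citet{kim} with constant error variances. We place no sparsity condition on $\bT_0$.

The entry $\phi_{t,j,k}$ of $\bPhi_k$ is the \emph{direct effect} of $x_k$ on the edge $j\to t$. Collect the effects in the $p\times pq$ matrix $\bPhi=[\bPhi_1,\ldots,\bPhi_q]$, whose columns are indexed by pairs $(j,k)$. Let $\mA$ index its nonzero columns, and let $\mJ=\{j:(j,k)\in\mA\text{ for some }k\}$ be the set of regulators. In a nonzero column, we call the first nonzero entry the \emph{leading effect} and its row the \emph{first target}.

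Put $\bz=\bx\otimes\by$, $\bB_k=\bT_0^{-1}\bPhi_k$, $\bB=[\bB_1,\ldots,\bB_q]$ and $\bB(\bx)=\sum_kx_k\bB_k$. Then \eqref{model} becomes
\begin{equation}\label{reduced}
\by=\bB\bz+\bet,\qquad
\bSigma(\bx)=\{\bI-\bB(\bx)\}^{-1}\bSigma_0\{\bI-\bB(\bx)\}^{-\top},
\end{equation}
where $\bet=\bT_0^{-1}\beps$ has covariance $\bSigma_0=\bSigma(\mathbf 0)$. The entries of $\bB$ are the direct effects propagated through the baseline network, and we call them \emph{total effects}. The matrix $\bB$ has the same nonzero columns as $\bPhi$, but these columns may be dense.

Conversely, strictly lower triangular matrices $\bB_k$ and a positive definite $\bSigma_0$ define a model \eqref{model}. One takes $\bT_0$ to be the modified Cholesky factor of $\bSigma_0$ and sets $\bPhi=\bT_0\bB$.

\section{Estimation}
\label{sec:est}

\subsection{Estimation of Cholesky factors}

Given $n$ independent copies $(\bx_i,\by_i)$, the estimator $(\wh\bT_0,\wh\bPhi)$ of \citet{kim} minimizes
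\begin{equation}\label{sgl}
\frac1{2n}\sum_{i=1}^n\|\bT_0\by_i-\bPhi\bz_i\|_2^2
+\lambda\big(\|\bT_0-\bI\|_1+\|\bPhi\|_1\big)+\lambda_g\sum_{k=1}^q\|\bPhi_k\|_F
\end{equation}
over matrices of the triangular forms above. For a threshold $\tau$, we select the columns
$\wh\mA=\{(j,k):\max_t|\hat\phi_{t,j,k}|>\tau\}$, and write $\wh\mJ$ for their regulators.

\subsection{Estimation of total effects}

For each $t$, regress $y_t$ by least squares on the responses $y_j$ with $j\in\wh\mJ$ and the interactions $x_ky_j$ with $(j,k)\in\wh\mA$, using only $j<t$. Arrange the coefficients as $(\wt\bT_0,\wt\bPhi)$, with the signs used in \eqref{sgl}, and set
\[
\wt\bB=\wt\bT_0^{-1}\wt\bPhi,\qquad
\wt\bSigma_0=\frac1n\sum_{i=1}^n(\by_i-\wt\bB\bz_i)(\by_i-\wt\bB\bz_i)^\top+\frac1n\bI .
\]
Substitution in \eqref{reduced} gives an estimator $\wt\bSigma(\bx)$ that is positive definite for every $\bx$.

\subsection{Estimation of direct effects}
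\label{sec:direct}

Direct effects require adjustment for all preceding responses. We approximate this adjustment by a polynomial, as \citet{kong} did for the explained variance. The procedure uses a bound $s$ on the number of nonzero effects and the constants $\kappa,\kappa_0$ of Section \ref{sec:theory}. Define $\bar p=\max(p,n)$ and
\begin{equation}\label{K}
\rho=\frac{\kappa-1}{\kappa+1},\qquad
K_\pm=\frac{\log n}{\log(\bar p/n)\mp3\log\log n}.
\end{equation}
Let $d=\lfloor K_-\rfloor-2$. If $d<0$, the estimate is zero. Otherwise, with $\mathcal T_h$ the Chebyshev polynomials, let
\[
P_d(u)=1+2\sum_{h=1}^d\rho^h\,\mathcal T_h\Big(\frac{1+\rho^2-(1-\rho^2)u}{2\rho}\Big),
\]
and proceed as follows.

\medskip\noindent\textbf{Step 1.} Compute $\wh\mA$ from the first $\lfloor n/2\rfloor$ subjects. Divide the others into $\lceil24\log n\rceil$ groups, each with $d+2$ batches of the largest possible common size $N$.

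\medskip\noindent\textbf{Step 2.} Fix $t$. Let $a$ and $b$ range over $y_t$ and the selected interactions with $j<t$. Their partial cross-moments are
\begin{equation}\label{V}
V_{ab}=\E(ab)-\bc_a^\top\bGamma^{-1}\bc_b,\qquad
\bc_a=\E(a\by_{<t}),\quad \bGamma=\E(\by_{<t}\by_{<t}^\top).
\end{equation}
Replace $\bGamma^{-1}$ by $P_d(\bGamma)$. Within each group, estimate $\E(ab)$ by a sample mean. Estimate each $\bc_a^\top\bGamma^h\bc_b$ by $\wh\bc_a^\top\wh\bGamma_h\cdots\wh\bGamma_1\wh\bc_b$, whose factors are sample means from distinct batches. Let $\wh V_{ab}$ be the median over the groups of the resulting estimates.

\medskip\noindent\textbf{Step 3.} Estimate the selected entries in row $t$ by $\wh\bV_{zz}^{-1}\wh\bV_{zt}$, where $z$ indexes the interactions, and by zero if the inverse does not exist. Clip all entries at $\pm2\kappa\sqrt{\kappa_0}$. Keep the $s$ entries of largest magnitude in the whole matrix.

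\section{Theoretical Properties}
\label{sec:theory}

The usual analysis of \eqref{sgl} compares the estimator with the true parameter. That comparison fails here, because $\bT_0$ cannot be estimated. We compare instead with a lasso fitted to the unobserved vectors $\bet_i$. This lasso may be far from the truth, but its residuals are independent of the covariates. The following conditions involve constants $\kappa_0\ge2$ and $\kappa>1$.

\begin{Ass}\label{a1}
The error $\beps$ is independent of $\bx$ and has mean zero. For every unit vector $\bu$, $\|\bu^\top\bD^{-1/2}\beps\|_{\psi_2}\le\kappa_0$.
\end{Ass}

\begin{Ass}\label{a2}
The covariates satisfy $\E\bx=\mathbf0$ and $\|\bx\|_\infty\le1$. For every unit vector $\bu$, $\E(\bu^\top\bx)^2\ge1/\kappa_0$ and $\E(\bu^\top\bx)^4\le\kappa_0^2$.
\end{Ass}

\begin{Ass}\label{a3}
The eigenvalues of $\bSigma_0$, and almost surely those of $\bSigma(\bx)$, lie in $[1/\kappa,\kappa]$.
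\end{Ass}

Assumption \ref{a1} includes Gaussian errors. Unlike \citet{kim}, it excludes covariate effects on the error variances. Assumption \ref{a2} covers centered binary genotypes that are independent and have frequencies bounded away from zero and one. Assumption \ref{a3} is a subject-level version of their eigenvalue condition, and it permits every edge of the baseline network to be present. Write $\Lambda=\log(npq)$.

\begin{Th}\label{thm1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $|\mA|\le s$, where $s\ge1$. There are constants $C_1,C_2$, depending only on $(\kappa_0,\kappa)$, with the following property. If
\[
n\ge C_1(s+\Lambda)\Lambda,\qquad \lambda\ge C_1\sqrt{\Lambda/n},\qquad 0\le\lambda_g\le\lambda,
\]
then with probability at least $1-C_2/(npq)$, every minimizer of \eqref{sgl} satisfies
\[
\max_{t\in[p]}\big\|(\wh\bPhi-\wh\bL\bPhi)_{t,\cdot}\big\|_2\le C_2\sqrt s\,\lambda,
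\qquad \|\wh\bL\|_\infty\le C_2(1+\sqrt s\,\lambda),
\]
where $\wh\bL=\wh\bT_0\bT_0^{-1}$ is unit lower triangular.
\end{Th}

The smallest permitted $\lambda$ gives the rate $(s\Lambda/n)^{1/2}$ of an $s$-sparse lasso. The number of baseline edges does not appear. Multiplication by $\wh\bL$ preserves zero columns, first targets and leading effects, which yields the next result.

\begin{corollary}\label{cor1}
Under the conditions of Theorem \ref{thm1}, take $\tau=C_2\sqrt s\,\lambda$.

(a) On the event of that theorem, $\wh\mA\subseteq\mA$. In every column whose leading effect exceeds $2\tau$ in magnitude, the first entry with $|\hat\phi_{t,j,k}|>\tau$ is at the first target and is within $\tau$ of the leading effect.

(b) Suppose also that all leading effects exceed $2\tau$ in magnitude and that $n\ge C_3s^2\Lambda$. Then with probability at least $1-C_3/(npq)$, we have $\wh\mA=\mA$ and
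\[
\max_t\|(\wt\bB-\bB)_{t,\cdot}\|_2\le C_3\,s\sqrt{\Lambda/n},\qquad
\sup_{\|\bx\|_\infty\le1}\|\wt\bSigma(\bx)-\bSigma(\bx)\|_\infty\le C_s\sqrt{\Lambda/n}.
\]
Here $C_3$ depends only on $(\kappa_0,\kappa)$, and $C_s$ also depends on $s$.
\end{corollary}

We next ask whether the factor $\wh\bL$ can be removed. The lower bounds rest on one construction. Fix integers $d,m\ge1$, a number $\nu>0$ and sign vectors $\bv_1,\ldots,\bv_d\in\{\pm1\}^m$. For each subject, draw independent $u_0,\ldots,u_d\sim N(0,1)$ and $\bm\omega_1,\ldots,\bm\omega_d\sim N(\mathbf0,\bI_m)$. Let $\bxi\in\mathbb R^{dm}$ consist of the blocks
\begin{equation}\label{chain}
\bxi_h=\bm\omega_h+\sqrt{\nu/m}\,(u_{h-1}+u_h)\,\bv_h,\qquad h\in[d].
\end{equation}

\begin{proposition}\label{prop}
Define $\vartheta>0$ by $\cosh\vartheta=1+1/(2\nu)$.

(a) The conditional covariance matrix of $(u_0,u_d)$ given $\bxi$ does not depend on the sign vectors. Its two variances are equal and at least $1/(1+\nu)$. Its correlation is $(-1)^d\chi_d$, where
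\[
\chi_d=\frac{\cosh(\vartheta/2)}{\cosh\{(d+1/2)\vartheta\}}\ge e^{-d\vartheta}.
\]

(b) For $\sigma=\pm1$, let $Q_\sigma$ be the law of $n$ independent copies of $(\bxi,u_0,\sigma u_d)$, averaged over uniformly random sign vectors shared by all subjects. If $m\ge384\nu^2n$, then
\[
\TV(Q_+,Q_-)^2\le n\,(192\nu^2n/m)^d .
\]
\end{proposition}

Each link in the chain shrinks the partial correlation of its endpoints by a constant factor. It shrinks the information about the sign of that correlation by a factor of order $n/m$. When $m$ is polynomially larger than $n$, a chain of bounded length therefore hides a partial correlation of constant size.

To state the consequence, fix $r$, $q$ and a covariate distribution satisfying Assumption \ref{a2}. Let $\bF=[\bF_1,\ldots,\bF_q]$ have strictly lower triangular $r\times r$ blocks. Let $\mathcal H(\bF)$ be the set of models satisfying Assumptions \ref{a1} and \ref{a3} in which each $\bPhi_k$ equals $\bF_k$ on the last $r$ responses and is zero elsewhere. For two such arrays $\bF$ and $\bF'$, let $e_n(\kappa)$ be the infimum, over tests of $\mathcal H(\bF)$ against $\mathcal H(\bF')$, of the sum of the two worst-case error probabilities.

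\begin{Th}\label{thm2}
Fix $\bF,\bF'$ and $\delta>0$, and let $n\to\infty$ with $n^{1+\delta}\le p\le\exp(n^{1/3})$.

(a) If $\bF'\ne\bL\bF$ for every unit lower triangular $\bL$, then $e_n(\kappa)\to0$ for every $\kappa$. A test based on \eqref{sgl} achieves this.

(b) If $\bF'=\bL\bF$ for some unit lower triangular $\bL$, then $e_n(\kappa)\to1$ for all $\kappa$ above a constant depending only on $(\bF,\bL,\delta)$. This holds already for Gaussian errors.
\end{Th}

As an example, take $r=3$ and $q=1$, and let $\bF$ describe a variant that changes only the edge $1\to2$. Let $\bF'$ add an effect of any fixed size on the edge $1\to3$. Adding a multiple of row 2 to row 3 turns $\bF$ into $\bF'$. For a large enough fixed $\kappa$, no test does asymptotically better than guessing.

The last result measures the ambiguity for each given $\kappa$. Let
\[
\mathcal R=\inf_{\check\bPhi}\ \sup\ \E\|\check\bPhi-\bPhi\|_F ,
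\]
where the supremum is over all models that satisfy Assumptions \ref{a1}--\ref{a3} and have at most $s$ nonzero entries in $\bPhi$. Recall $\rho$ and $K_\pm$ from \eqref{K}.

\begin{Th}\label{thm3}
Fix $s\ge2$, $\kappa>1$ and $\kappa_0\ge2$. There are positive constants $c,C,n_0$, depending only on these three numbers, such that the following hold for $n\ge n_0$ and $\log q\le n^{1/3}$.

(a) $\mathcal R\le C\rho^{K_-}$, and the estimator of Section \ref{sec:direct} attains this bound.

(b) If $p\ge n\log^4n$, then $\mathcal R\ge c\rho^{K_+}$.

Consequently, $\mathcal R\to0$ as $n\to\infty$ if and only if $\limsup\,(\log p/\log n)\le1$. If $\log p/\log n\to1+\delta$ with $\delta>0$, then
\[
c\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1/\delta}\le\liminf\mathcal R\le\limsup\mathcal R\le C\Big(\frac{\kappa-1}{\kappa+1}\Big)^{1/\delta}.
\]
\end{Th}

The lower bound uses Gaussian errors and two effects at known positions, so the difficulty does not come from variable selection. With a fixed number of effects of fixed size, a sample size polylogarithmic in $pq$ suffices for the total effects. Uniformly consistent estimation of the direct effects requires $n\ge p^{1-o(1)}$.

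\section{Discussion}
\label{sec:disc}

These results separate two kinds of conclusions from a Cholesky covariance regression with $p\gg n$. Under our assumptions and a minimum signal condition, findings about effective covariates, regulators, first targets and total effects do not rely on a sparse baseline. Findings about later targets require some further restriction on the baseline, whichever estimator is used.

Several questions remain. The lower bounds carry over to any class that also allows covariate-dependent error variances, since ours is a submodel. The upper bounds do not cover that case. We have taken the ordering and the means as known, and our tuning parameters depend on $s,\kappa,\kappa_0$. The constant $C$ in Theorem \ref{thm3} and $C_s$ in Corollary \ref{cor1} may grow rapidly with $s$. Finally, the exponents $K_-$ and $K_+$ agree to first order only when $\log(p/n)/\log\log n\to\infty$. The exact rate for $p$ within a polylogarithmic factor of $n$ is not determined here.

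\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Below, $c$ and $C$ are positive constants that depend only on $(\kappa_0,\kappa)$ and may change between occurrences. Constants written $C_s$ may also depend on $s$.

\section{Preliminary bounds}

The diagonal entries of $\bD$ are residual variances under $\bSigma_0$, so they lie in $[1/\kappa,\kappa]$. By \eqref{model}, $\|\bT(\bx)\|_2$ and $\|\bT(\bx)^{-1}\|_2$ are at most $\kappa$, both almost surely and at $\bx=\mathbf0$. For a unit vector $\bu$, Assumption \ref{a2} gives
\[
\|\bPhi^\top\bu\|_2^2\le\kappa_0\,\E\|\{\bT_0-\bT(\bx)\}^\top\bu\|_2^2\le4\kappa^2\kappa_0 .
\]
Put $\bM(\bx)=\{\bI-\bB(\bx)\}^{-1}=\bT(\bx)^{-1}\bT_0$, so that $\by=\bM(\bx)\bet$. We have shown that
\begin{equation}\label{norms}
\|\bPhi\|_2\le2\kappa\sqrt{\kappa_0},\qquad\|\bB\|_2\le C,\qquad\|\bM(\bx)\|_2\le C .
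\end{equation}
The matrix $\bM(\bx)$ is lower triangular. Since $\bM(\bx)-\bI=\bM(\bx)\bB(\bx)$, it differs from $\bI$ only in the columns $\mJ$.

Let $\bar\bx=(1,\bx^\top)^\top$ and $\bw=\bar\bx\otimes\by$. Given $\bx$, the vector $\by$ is sub-Gaussian with norm at most $C$. Hence every coordinate of $\bw$ is sub-Gaussian with norm at most $C$. Write $\bv^\top\bw=\by^\top\bV\bar\bx$ with $\|\bV\|_F=\|\bv\|_2$. Conditioning on $\bx$, and applying Assumption \ref{a2} to each row of $\bV$ together with Minkowski's inequality, gives
\begin{equation}\label{moments}
\E(\bv^\top\bw)^2\ge c\|\bv\|_2^2,\qquad
\E(\bv^\top\bw)^4\le C\,\E\|\bV\bar\bx\|_2^4\le C\|\bv\|_2^4 .
\end{equation}
Let $\bW$ and $\bH$ have rows $\bw_i^\top$ and $\bet_i^\top$, and let $\bH_S$ contain the columns of $\bH$ indexed by $S$.

\begin{lemma}\label{lem1}
If $n\ge C\Lambda$, there is an event $\mathcal E$ of probability at least $1-3e^{-\Lambda}$ on which the following hold, with $R=c\sqrt{n/\Lambda}$.

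(i) $\|\bW\bv\|_2\ge c\sqrt n\|\bv\|_2$ whenever $\|\bv\|_1\le R\|\bv\|_2$, and likewise for $\bH$.

(ii) $\|\bH_S\|_2^2\le C(n+|S|\Lambda)$ for all $S\subseteq[p]$.
\end{lemma}

\begin{proof}
For (i) we use the small-ball argument \citep{kolt}. Let $f(u)=\min(|u|,1)$. By \eqref{moments} and the Paley--Zygmund inequality, $\E f(\bv^\top\bw)\ge c_0>0$ for all unit $\bv$. Symmetrization and contraction, with independent random signs $\varepsilon_i$, give
\[
\E\sup_{\|\bv\|_1\le R}\Big|\frac1n\sum_if(\bv^\top\bw_i)-\E f(\bv^\top\bw)\Big|
\le4R\,\E\Big\|\frac1n\sum_i\varepsilon_i\bw_i\Big\|_\infty\le CR\sqrt{\Lambda/n}.
\]
Choose the constant in $R$ so that this is at most $c_0/4$. By the bounded differences inequality, the supremum exceeds $c_0/2$ with probability at most $e^{-nc_0^2/8}$. Since $\|\bW\bv\|_2/\sqrt n\ge n^{-1}\sum_if(\bv^\top\bw_i)$, the claim follows. The same proof applies to $\bH$.

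For (ii), a matrix with independent sub-Gaussian rows satisfies $\|\bH_S\|_2\le C(\sqrt n+\sqrt{|S|}+u)$ with probability at least $1-2e^{-u^2}$ \citep[Theorem 4.6.1]{vers}. Take $u^2=4|S|\Lambda$ and sum over $S$.
\end{proof}

\begin{lemma}\label{lem2}
Let $\ba\in\mathbb R^n$ be random and let $\mathcal F$ be an event. Suppose that
$P\{\mathcal F,\ \|\ba_I\|_2^2>C(|I|+u)\}\le e^{-u}$ for every fixed $I\subseteq[n]$ and $u>0$. Then
$P\{\mathcal F,\ \sum_ia_i^4>C'(n+u^2)\}\le e^{-u}$ for every $u>0$, where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
Apply the hypothesis to each set of size $h$ with $u+h+h\log(en/h)$ in place of $u$. The total failure probability is at most $e^{-u}\sum_{h\ge1}e^{-h}\le e^{-u}$. Otherwise, on $\mathcal F$, the $h$th largest $a_i^2$ is at most $C\{2+\log(en/h)+u/h\}$. Square this bound and sum over $h$.
\end{proof}

By Markov's inequality for $\exp(\|\ba_I\|_2^2/C)$, the hypothesis holds when the $a_i$ are independent with bounded sub-Gaussian norms.

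\section{Proof of Theorem \ref{thm1}}

In this proof, $c$ and $C$ do not depend on $C_1\ge1$, which is chosen last. Row 1 of $\wh\bPhi-\wh\bL\bPhi$ is zero, so fix $t\ge2$.

Let $\bY_-,\bH_-,\bZ_-$ be the data matrices of $\by_{<t}$, $\bet_{<t}$ and $\bx\otimes\by_{<t}$, and put $\bW_-=[\bY_-,\bZ_-]$. Let $\bY_t$ and $\bH_t$ be the data vectors of $y_t$ and $\eta_t$. The first $t$ rows of $\bB$ vanish outside the columns with $j<t$. Restricted to those columns, let $\bB_-$ be its first $t-1$ rows and $\bb^\top$ its $t$th row. Then
\begin{equation}\label{data}
\bY_-=\bH_-+\bZ_-\bB_-^\top,\qquad \bY_t=\bH_t+\bZ_-\bb .
\end{equation}

\medskip\noindent\emph{Step 1: the comparison point.}
Let $\bgamma^\circ$, a function of $\bH$ alone, minimize
\begin{equation}\label{oracle}
\frac1{2n}\|\bH_t-\bH_-\bgamma\|_2^2+\lambda\|\bgamma\|_1 .
\end{equation}
Put $\bzeta=\bH_t-\bH_-\bgamma^\circ$ and $\bg=\bH_-^\top\bzeta/n$. Optimality gives $\|\bg\|_\infty\le\lambda$, and $g_j=\lambda\,\mathrm{sign}(\gamma_j^\circ)$ whenever $\gamma^\circ_j\ne0$. Let $\bpsi^\circ=\bb-\bB_-^\top\bgamma^\circ$. This vector is supported on $\mA$, and \eqref{data} gives
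\begin{equation}\label{resid}
\bY_t-\bY_-\bgamma^\circ-\bZ_-\bpsi^\circ=\bzeta .
\end{equation}

Work on $\mathcal E$. Comparing \eqref{oracle} with its value at zero gives $\|\bzeta\|_2^2\le Cn$, $\|\bH_-\bgamma^\circ\|_2^2\le Cn$ and $\lambda\|\bgamma^\circ\|_1\le C$. If $\|\bgamma^\circ\|_1\le R\|\bgamma^\circ\|_2$, Lemma \ref{lem1}(i) bounds $\|\bgamma^\circ\|_2$. If not, $\|\bgamma^\circ\|_2\le C/(\lambda R)\le C$. In either case $\|\bgamma^\circ\|_2\le C_0$, for a constant $C_0$.

Let $\mN=\{j:|g_j|>\lambda/2\}$, which contains the support of $\bgamma^\circ$. By Lemma \ref{lem1}(ii),
\[
|\mN|\lambda^2/4\le\|\bH_{\mN}\|_2^2\|\bzeta\|_2^2/n^2\le C(1+|\mN|\Lambda/n).
\]
For large $C_1$ it follows that
\begin{equation}\label{near}
|\mN|\le C/\lambda^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the residual is spread over the subjects.}
Fix $I\subseteq[n]$. Delete the squared residuals of the subjects in $I$ from \eqref{oracle}, and let $\bgamma^I$ minimize what remains over $\|\bgamma\|_2\le C_0$. On $\mathcal E$, the point $\bgamma^\circ$ is feasible for this problem. Adding the optimality inequalities of $\bgamma^\circ$ and $\bgamma^I$ gives
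\[
\|\bzeta_I\|_2\le\|(\bH_t-\bH_-\bgamma^I)_I\|_2 .
\]
Given the subjects outside $I$, the entries on the right are independent with sub-Gaussian norm at most $C$. Apply Lemma \ref{lem2} with $u=3\Lambda$, and use $n\ge\Lambda^2$. Outside an event of probability $e^{-3\Lambda}$, we have $\sum_i\zeta_i^4\le Cn$ on $\mathcal E$.

\medskip\noindent\emph{Step 3: the gradient at the comparison point.}
Write $\bZ_-^\top\bzeta/n=\bm\mu+\mathbf f$, where $\bm\mu$ is the conditional mean given $\bH$. Let $\bM_-(\bx)$ be the leading block of $\bM(\bx)$ of order $t-1$. The covariates are centered and independent of $\bH$, so
\[
\bm\mu=\E_{\bx}\big[\bx\otimes\bM_-(\bx)\bg\big]=\E_{\bx}\big[\bx\otimes\{\bM_-(\bx)-\bI\}\bg\big].
\]
Only the coordinates of $\bg$ in $\mJ$ enter the last expression, and their Euclidean norm is at most $\sqrt s\lambda$. Pair $\bm\mu$ with a unit vector and use the Cauchy--Schwarz inequality, \eqref{norms} and $\Cov(\bx)\preceq\kappa_0\bI$. This gives $\|\bm\mu\|_2\le C\sqrt s\lambda$.

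For a coordinate $(j,k)$ of $\mathbf f$, let $U_i=x_{ik}y_{ij}-\E(x_{ik}y_{ij}\mid\bet_i)$, so that $nf_{jk}=\sum_i\zeta_iU_i$. Put $S_i=\{U_i^2+\E(U_i^2\mid\bet_i)\}^{1/2}$. By Jensen's inequality, the $S_i$ are independent sub-Gaussian variables with norm at most $C$. Lemma \ref{lem2} gives $\sum_iS_i^4\le Cn$ outside an event of probability $e^{-3\Lambda}$. With Step 2, this implies $\sum_i\zeta_i^2S_i^2\le Cn$.

We now use the self-normalization argument of \citet{bercu}. Given $\bH$, the variables $\zeta_iU_i$ are independent and centered. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ therefore yields, for every real $a$,
\[
\E\exp\Big(a\sum_i\zeta_iU_i-\frac{a^2}2\sum_i\zeta_i^2S_i^2\Big)\le1 .
\]
Hence $P(|f_{jk}|>\lambda/2,\ \sum_i\zeta_i^2S_i^2\le Cn)\le2e^{-cn\lambda^2}\le2e^{-3\Lambda}$ for large $C_1$. There are at most $e^{2\Lambda}$ triples $(t,j,k)$. With probability at least $1-Ce^{-\Lambda}$, the event $\mathcal E$ holds and $\|\mathbf f\|_\infty\le\lambda/2$ for all $t$. We work on this event from now on.

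By \eqref{data}, $\bY_-^\top\bzeta/n=\bg+\bB_-(\bm\mu+\mathbf f)$. The matrix $\bB_-$ has bounded norm and at most $s$ nonzero columns. Thus
\begin{equation}\label{grad}
\frac1n\bW_-^\top\bzeta=\begin{pmatrix}\bg\\ \mathbf f\end{pmatrix}+\mathbf e,
\qquad\|\mathbf e\|_2\le C\sqrt s\lambda .
\end{equation}

\medskip\noindent\emph{Step 4: comparison.}
Let $\wh\bgamma$ and $\wh\bpsi$ be the fitted coefficients of $\by_{<t}$ and $\bx\otimes\by_{<t}$ in row $t$ of \eqref{sgl}. Let $\bDelta$ stack $\bDelta_1=\wh\bgamma-\bgamma^\circ$ and $\bDelta_2=\wh\bpsi-\bpsi^\circ$.

With the other rows held fixed, the group penalty is a function $G(\bpsi)$ that is nondecreasing in each $|\psi_{jk}|$ and $\lambda$-Lipschitz in the $\ell_1$ norm. So $G(\bpsi^\circ)-G(\wh\bpsi)\le\lambda\|(\bDelta_2)_{\mA}\|_1$. We also have
\begin{align*}
\bg^\top\bDelta_1+\lambda\|\bgamma^\circ\|_1-\lambda\|\wh\bgamma\|_1
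&=\bg^\top\wh\bgamma-\lambda\|\wh\bgamma\|_1\le-\tfrac\lambda2\|(\bDelta_1)_{\mN^c}\|_1,\\
\mathbf f^\top\bDelta_2+\lambda\|\bpsi^\circ\|_1-\lambda\|\wh\bpsi\|_1
&\le\tfrac{3\lambda}2\|(\bDelta_2)_{\mA}\|_1-\tfrac\lambda2\|(\bDelta_2)_{\mA^c}\|_1 .
\end{align*}
Replacing row $t$ by $(\bgamma^\circ,\bpsi^\circ)$ cannot decrease \eqref{sgl}. Combining this with \eqref{resid}, \eqref{grad} and the three preceding bounds gives
\begin{equation}\label{basic}
\frac1{2n}\|\bW_-\bDelta\|_2^2+\frac\lambda2\big\{\|(\bDelta_1)_{\mN^c}\|_1+\|(\bDelta_2)_{\mA^c}\|_1\big\}
\le C\sqrt s\lambda\|\bDelta\|_2 .
\end{equation}
In particular, $\|\bDelta\|_1\le(\sqrt{|\mN|}+C\sqrt s)\|\bDelta\|_2$. By \eqref{near} and the conditions on $n$ and $\lambda$, this is at most $R\|\bDelta\|_2$ for large $C_1$. Lemma \ref{lem1}(i) and \eqref{basic} now give $\|\bDelta\|_2\le C\sqrt s\lambda$.

Since $\wh\bL\bPhi=\wh\bT_0\bB$, row $t$ of $\wh\bPhi-\wh\bL\bPhi$ is
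\[
\wh\bpsi-(\bb-\bB_-^\top\wh\bgamma)=\bDelta_2+\bB_-^\top\bDelta_1,
\]
padded with zeros. Its norm is at most $C\sqrt s\lambda$. Finally, $\|\wh\bgamma\|_2\le C_0+C\sqrt s\lambda$ and $\|\bT_0^{-1}\|_2\le\kappa$ give the bound on $\wh\bL$. \qed

\section{Proof of Corollary \ref{cor1}}

A zero column of $\bPhi$ remains zero in $\wh\bL\bPhi$. A nonzero column is unchanged down to and including its first target. Part (a) follows from $\|\wh\bPhi-\wh\bL\bPhi\|_\infty\le\tau$.

In part (b), $\wh\mA=\mA$ on the event of Theorem \ref{thm1}, so it suffices to study the refit with the fixed set $\mA$. Define the unit lower triangular matrix $\bT^*$ by letting $(\bT^*\bet)_t$ be the population least squares residual of $\eta_t$ on $\{\eta_j:j\in\mJ,\ j<t\}$. By \eqref{reduced},
\[
\bT^*\by-\bT^*\bB\bz=\bT^*\bet .
\]
Each regressor in the refit of row $t$ is a linear combination of $\{\eta_j:j\in\mJ,\ j<t\}$ with coefficients depending only on $\bx$. It is therefore uncorrelated with $(\bT^*\bet)_t$. By Bernstein's inequality, all these empirical cross-moments are at most $C\sqrt{\Lambda/n}$ in magnitude, with probability at least $1-Ce^{-\Lambda}$. Each row has at most $2s$ regressors, so Lemma \ref{lem1}(i) bounds its Gram matrix below. Thus all rows of $\wt\bT_0-\bT^*$ and $\wt\bPhi-\bT^*\bB$ have norm at most $C\sqrt{s\Lambda/n}$.

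Let $S=\{j\in\mJ:j<t\}\cup\{t\}$. The rows of $\wt\bT_0$ indexed by $S$ are supported on $S$, so
\[
\big\|(\wt\bT_0)_{SS}(\wt\bB-\bB)_{S,\cdot}\big\|_F=\big\|(\wt\bPhi-\wt\bT_0\bB)_{S,\cdot}\big\|_F\le Cs\sqrt{\Lambda/n}.
\]
The matrix $\bT^*_{SS}$ is the modified Cholesky factor of $(\bSigma_0)_{SS}$, and its inverse has norm at most $\kappa$. It differs from $(\wt\bT_0)_{SS}$ by at most $Cs\sqrt{\Lambda/n}\le1/(2\kappa)$ in norm when $C_3$ is large. This proves the bound on $\wt\bB$.

With probability at least $1-Ce^{-\Lambda}$, all empirical second moments of $(\bet,\bz_{\mA})$ are within $C\sqrt{\Lambda/n}$ of their means. Hence $\|\wt\bSigma_0-\bSigma_0\|_\infty\le C_s\sqrt{\Lambda/n}$. For $S=\mJ\cup\{t,t'\}$, the covariance formula in \eqref{reduced} remains valid with every matrix restricted to $S\times S$, and so does its estimated version. Entry $(t,t')$ is thus a fixed polynomial in the entries of two matrices of order at most $s+2$. These entries are bounded by $C_s$ and estimated to within $C_s\sqrt{\Lambda/n}$, uniformly over $\|\bx\|_\infty\le1$. The last bound follows. \qed

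\section{Proof of Proposition \ref{prop}}

\emph{Part (a).} Given $\bxi$, the precision matrix of $(u_0,\ldots,u_d)$ has quadratic form
\[
\sum_{h=0}^du_h^2+\nu\sum_{h=1}^d(u_{h-1}+u_h)^2 .
\]
It is free of the sign vectors and invariant under reversal of the chain. Its first diagonal entry is $1+\nu$, so $\Var(u_0\mid\bxi)\ge1/(1+\nu)$.

The numbers $c_h=(-1)^h\Cov(u_0,u_h\mid\bxi)$ satisfy $(1+2\nu)c_h=\nu(c_{h-1}+c_{h+1})$ for $1\le h\le d$, with the convention $c_{d+1}=c_d$. Hence $c_h$ is proportional to $\cosh\{(d+1/2-h)\vartheta\}$, and $c_d/c_0=\chi_d$. The lower bound follows from $\cosh(a+b)\le e^b\cosh a$ for $b\ge0$.

\medskip\noindent\emph{Part (b).} The argument is the information percolation method of \citet{poly} and \citet{abbe}. We give it in full. Let $\sigma$ be a uniform sign. Then
\[
\TV(Q_+,Q_-)^2=\big\{\E|\E(\sigma\mid\text{data})|\big\}^2\le\E\big\{\E(\sigma\mid\text{data})^2\big\},
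\]
and the right side can only increase if more is revealed.

Reveal every $|u_{hi}|$, where $i$ indexes subjects. Also write each $\xi_{hij}$ as the sum of
\[
\sqrt{\nu/m}\,u_{h-1,i}v_{hj}+N(0,1/2)\qquad\text{and}\qquad\sqrt{\nu/m}\,u_{hi}v_{hj}+N(0,1/2),
\]
with independent noise terms, and reveal both summands. Condition on the magnitudes. The signs $\sigma$, $v_{hj}$ and $s_{hi}=\mathrm{sign}(u_{hi})$ are independent and uniform. We observe $s_{0i}$ and $\sigma s_{di}$ exactly.

Form a graph that joins each vertex $v_{hj}$ to all vertices $s_{h-1,i}$ and $s_{hi}$. After rescaling, each edge carries an observation $Y=\sqrt\gamma\,b+N(0,1)$. Here $b$ is the product of its two signs, and $\gamma=2\nu u^2/m$, where $u$ is the factor at its $s$-vertex.

We claim that replacing $Y$ by an erasure observation, which reveals $b$ with probability $\pi=\min(1,2\gamma)$ and otherwise reveals nothing, does not decrease $\E\{\E(\sigma\mid\text{data})^2\}$. Let $O$ denote all other observations and put $\beta=\E(b\mid O)$. Write $\E(\sigma\mid O,b)=a_0+a_1b$, where $a_0,a_1$ are functions of $O$. For either kind of observation $Y$,
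\[
\E\big\{\E(\sigma\mid O,Y)^2\mid O\big\}=(a_0+a_1\beta)^2+a_1^2\,\Var\{\E(b\mid O,Y)\mid O\}.
\]
For the erasure observation, the last variance is $\pi(1-\beta^2)$. For the Gaussian observation, $|Y|$ is independent of $(b,O)$, and $\E\{\mathrm{sign}(Y)\mid b,|Y|\}=\theta b$ with $\theta=\tanh(\sqrt\gamma|Y|)$. Regressing $b$ on $\mathrm{sign}(Y)$ shows that the variance is
\[
\E_\theta\frac{\theta^2(1-\beta^2)^2}{1-\theta^2\beta^2}\le(1-\beta^2)\,\E\theta^2
\le(1-\beta^2)\min\{1,\gamma(1+\gamma)\}\le\pi(1-\beta^2).
\]
This proves the claim.

Replace the edges one at a time, and call an edge open if its product is revealed. Suppose that no open path joins any $s_{0i}$ to any $s_{di'}$. Flip $\sigma$, all the $s_{di'}$, and all vertices joined to them by open paths. This leaves the data unchanged, so $\E(\sigma\mid\text{data})=0$. Thus $\TV(Q_+,Q_-)^2$ is at most the probability that an open path exists.

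A self-avoiding path between the two ends visits $l\ge d$ of the $v$-vertices. There are at most $n(4mn)^l$ such paths. Each has $2l$ edges, and an edge is open with conditional probability at most $4\nu u^2/m$. Averaging over the magnitudes contributes $\E u^2=1$ at each end and $\E u^4=3$ at each of the $l-1$ interior $s$-vertices. Therefore
\[
\TV(Q_+,Q_-)^2\le\sum_{l\ge d}n(4mn)^l\Big(\frac{4\nu}m\Big)^{2l}3^{l-1}
=\frac n3\sum_{l\ge d}\Big(\frac{192\nu^2n}m\Big)^l\le n\Big(\frac{192\nu^2n}m\Big)^d . \qed
\]

\section{Proof of Theorem \ref{thm2}}

\emph{Part (a).} Apply Theorem \ref{thm1} with $s=rq$ and $\lambda=C_1\sqrt{\Lambda/n}$. Its conditions hold for large $n$, because $\Lambda=O(n^{1/3})$. Let $\wh\bF$ collect the lower right $r\times r$ blocks of the $\wh\bPhi_k$. Under $\mathcal H(\bF)$, with probability tending to one uniformly, $\wh\bF$ is within $o(1)$ of the compact set
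\[
\{\bL\bF:\ \bL\text{ is unit lower triangular and }\|\bL\|_\infty\le2C_2\}.
\]
The same holds for $\bF'$. Unit lower triangular matrices form a group, so the two compact sets are disjoint. The test that chooses the nearer set is consistent.

\medskip\noindent\emph{Part (b).} Write $(\bL^\top\bL)^{-1}=\mathbf O\,\mathrm{diag}(a_1,\ldots,a_r)\mathbf O^\top$ with $\mathbf O$ orthogonal. Fix an integer $d>1/\delta$ and put $m=\lfloor(p-r)/(rd)\rfloor$.

For each $l\in[r]$ with $a_l\ne1$, take an independent chain \eqref{chain}. By Proposition \ref{prop}(a), $\Var(u_0+\sigma u_d\mid\bxi)$ is proportional to $1+\sigma(-1)^d\chi_d$. As $\nu$ ranges over $(0,\infty)$, $\chi_d$ takes every value in $(0,1)$. We can therefore choose $\nu$, a sign $\sigma_l$ and a scale $b_l$ so that $e_l=b_l(u_0+\sigma u_d)$ has conditional variance $1$ when $\sigma=\sigma_l$, and $a_l$ when $\sigma=-\sigma_l$. None of these choices depends on $n$ or $p$. If $a_l=1$, let $e_l$ be an independent standard normal variable.

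Let the first $p-r$ coordinates of $\bet$ be the chain variables, padded with independent standard normals. Let the last $r$ be $\mathbf O(e_1,\ldots,e_r)^\top$. Define $\by$ by \eqref{reduced}, with $\bB_k$ equal to $\bF_k$ on the last $r$ responses and zero elsewhere.

With the signs $\sigma_l$, the last $r$ coordinates of $\bet$ have conditional covariance $\bI$ given the others. With the opposite signs, it is $\bL^{-1}\bL^{-\top}$. The lower right block of $\bT_0$ is then $\bI$ or $\bL$, respectively. Since $\bPhi=\bT_0\bB$, the direct effects are $\bF$ in the first case and $\bL\bF=\bF'$ in the second.

It remains to check the eigenvalues. The covariance of each chain has eigenvalues in $[1,1+4\nu]$. The marginal and conditional covariances of the last $r$ coordinates of $\bet$ are fixed positive definite matrices. Their matrix of regression coefficients on the first $p-r$ coordinates therefore has bounded operator norm. It follows that $\bSigma_0$ and its inverse are bounded, uniformly in $p$ and the sign vectors. The matrix $\bI-\bB(\bx)$ and its inverse are bounded over $\|\bx\|_\infty\le1$. So Assumption \ref{a3} holds with $\kappa$ depending only on $(\bF,\bL,\delta)$.

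Under both hypotheses, the data are the same function of the chain observations and of independent variables with a common law. By Proposition \ref{prop}(b), the two mixtures over the sign vectors have total variation distance $O(n^{(1-d\delta)/2})\to0$. Hence $e_n(\kappa)\to1$. \qed

\section{Proof of Theorem \ref{thm3}}

\emph{Part (a).} If $K_-<2$, the zero estimator suffices by \eqref{norms}. Otherwise $\bar p\le n^{3/2}$ and $\Lambda=O(n^{1/3})$. Apply Theorem \ref{thm1} to the first half of the sample, with the smallest permitted $\lambda$ and with $\tau$ as in Corollary \ref{cor1}. Condition on this half, on the event of that theorem.

Then $\wh\mA\subseteq\mA$. In an unselected column, all entries of $\wh\bL\bPhi$ are at most $2\tau$ in magnitude. That column of $\bPhi$ is supported on a set $S$ of at most $s$ rows. The matrix $\wh\bL_{SS}$ is unit lower triangular with bounded entries, so its inverse has norm at most $C_s$. Every unselected effect is therefore at most $C_s\tau$ in magnitude.

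Fix $t$. The vector $\bV_{zz}^{-1}\bV_{zt}$ from \eqref{V} holds the coefficients of the selected interactions in the population regression of $y_t$ on those interactions and $\by_{<t}$. The error $\epsilon_t$ is uncorrelated with all these regressors. By \eqref{moments}, the vector is within $C_s\tau$ of the corresponding entries of $\bPhi$. Also $\bV_{zz}\succeq c\bI$, and all $|V_{ab}|$ and $\|\bc_a\|_2$ are at most $C$.

We first bound the bias of Step 2. Each $u\in[1/\kappa,\kappa]$ can be written as $u=(1-2\rho\cos\omega+\rho^2)/(1-\rho^2)$. The Poisson kernel expansion gives $1/u=1+2\sum_{h\ge1}\rho^h\cos(h\omega)$, and hence
\[
|1/u-P_d(u)|\le2\rho^{d+1}/(1-\rho).
\]
The eigenvalues of $\bGamma$ lie in $[1/\kappa,\kappa]$, so the bias is at most $C\rho^d$. By the Chebyshev recurrence, the absolute values of the monomial coefficients of $P_d$ sum to at most $C^{d+1}$.

For the variance, let $\ba_h=\wh\bGamma_h\cdots\wh\bGamma_1\wh\bc_b$ and $\sigma_h=\|\Cov(\ba_h)\|_2$. By \eqref{moments}, $\sigma_0\le C/N$. The batches are independent, so the law of total variance gives
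\[
\sigma_h\le\kappa^2\sigma_{h-1}+\frac CN\E\|\ba_{h-1}\|_2^2
\le\kappa^2\sigma_{h-1}+\frac CN\big(\kappa^{2h}+\bar p\,\sigma_{h-1}\big).
\]
Since $\bar p\ge N$, induction gives $\sigma_h\le N^{-1}C^{h+1}(\bar p/N)^h$. The same step with $\wh\bc_a^\top$ in place of $\wh\bGamma$ bounds the variance of $\wh\bc_a^\top\ba_h$ by $N^{-1}C^{h+2}(\bar p/N)^{h+1}$. Thus one group's estimate of $V_{ab}$ has variance at most $N^{-1}(C\bar p/N)^{d+1}$.

Put $\Theta=(\bar p/n)\log^3n$, so that $\Theta^{K_-}=n$. For large $n$ we have $d+2\le\log n$ and $N\ge cn/\log^2n$. Hence $C\bar p/N\le\rho^2\Theta$ and $1/N\le\Theta/n$. The variance is therefore at most
\[
\rho^{2d+2}\,\Theta^{d+2}/n\le\rho^{2d}.
\]

By Chebyshev's and Hoeffding's inequalities, each median satisfies $|\wh V_{ab}-V_{ab}|\le C\rho^d$ with probability at least $1-n^{-3}$. There are at most $p(s+1)^2$ medians. When all these bounds hold, every entry of the clipped estimate has error at most $C_s(\rho^d+\tau)$. This follows by matrix perturbation if $\rho^d$ is below a small constant depending on $s$, and from the clipping otherwise. Keeping the $s$ largest entries gives Frobenius error at most $\sqrt{5s}$ times the entrywise error.

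The loss is always at most $C_s$, and the total failure probability is at most $C_s/n$. The risk is thus at most $C_s(\rho^d+n^{-1/3})$. Since $d\ge K_--3$ and $K_-\le\log n/(3\log\log n)$, this is at most $C_s\rho^{K_-}$ for large $n$.

\medskip\noindent\emph{Part (b).} Take the chain \eqref{chain} with
\[
\nu=(\kappa^2-1)/4,\qquad d=\lceil K_+\rceil+1,\qquad m=\lfloor(p-3)/d\rfloor .
\]
Then $\cosh\vartheta=(\kappa^2+1)/(\kappa^2-1)$, so $e^{-\vartheta}=\rho$. Put $\theta=(n/p)\log^3n$, so that $\theta\le1/\log n$ and $\theta^{K_+}=1/n$. For large $n$ we have $d\le\log n$ and $192\nu^2n/m\le\theta$. Proposition \ref{prop}(b) gives
\[
\TV(Q_+,Q_-)^2\le n\theta^d\le\theta\le1/4 .
\]

Choose $\alpha\in(0,1)$, depending only on $\kappa$, with $(1+\alpha)^2+\alpha^2\le\kappa$ and $(1-\alpha)^2-\alpha^2\ge1/\kappa$. Let the first $dm$ coordinates of $\bet$ be $\kappa^{-1/2}\bxi$. Let the next coordinates, up to and including $\eta_{p-2}$, be independent standard normals. With two further independent standard normals $e$ and $e'$, set
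\[
\eta_{p-1}=\alpha u_0+\sqrt{1-\alpha^2}\,e,\qquad
\eta_p=\alpha\sigma u_d+\sqrt{1-\alpha^2}\,e' .
\]
Let the covariates be independent uniform signs. Put $y_{p-1}=\eta_{p-1}+\alpha x_1y_{p-2}$, and $y_t=\eta_t$ for every other $t$.

We check Assumption \ref{a3}. The padding coordinates can be ignored. For $\ba=(\ba_1,\ldots,\ba_d)\in\mathbb R^{dm}$, put $c_h=\bv_h^\top\ba_h/\sqrt m$ and $c_0=c_{d+1}=0$. Then $\sum_hc_h^2\le\|\ba\|_2^2$ and
\[
\Var(\ba^\top\bxi)=\|\ba\|_2^2+\nu\sum_{h=0}^d(c_h+c_{h+1})^2
=\|\ba\|_2^2+4\nu\sum_{h=1}^dc_h^2-\nu\sum_{h=0}^d(c_h-c_{h+1})^2 .
\]
Keep only the terms $h=0$ and $h=d$ in the first and last sums. With $A=(\nu/\kappa)(c_1^2+c_d^2)$, this gives
\[
\kappa^{-1}\|\ba\|_2^2+A\le\Var(\kappa^{-1/2}\ba^\top\bxi)\le\kappa\|\ba\|_2^2-A .
\]
Fix $|x_1|\le1$ and $\bb\in\mathbb R^3$. The variance of $b_1y_{p-2}+b_2y_{p-1}+b_3y_p$ lies between $(1-\alpha)^2\|\bb\|_2^2$ and $(1+\alpha)^2\|\bb\|_2^2$. Twice its covariance with $\kappa^{-1/2}\ba^\top\bxi$ has magnitude
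\[
2\alpha\sqrt{\nu/\kappa}\,|c_1b_2+\sigma c_db_3|\le A+\alpha^2\|\bb\|_2^2 .
\]
Adding the three contributions shows that the eigenvalues of $\bSigma(\bx)$ lie in $[1/\kappa,\kappa]$.

The matrix $\bPhi=\bT_0\bB$ has exactly two nonzero entries. They are $\phi_{p-1,p-2,1}=\alpha$ and
\[
\phi_{p,p-2,1}=-\alpha\,\frac{\Cov(\eta_{p-1},\eta_p\mid\bxi)}{\Var(\eta_{p-1}\mid\bxi)}=\sigma\phi_* .
\]
By Proposition \ref{prop}(a), $\phi_*$ depends on neither $\sigma$ nor the sign vectors, and $|\phi_*|\ge\alpha^3\rho^d/(1+\nu)$.

The data are a fixed function of the observations in $Q_\sigma$ and of independent variables. Averaging the risk of any estimator over $\sigma$ and the sign vectors gives
\[
\mathcal R\ge|\phi_*|\,\{1-\TV(Q_+,Q_-)\}\ge\frac{\alpha^3\rho^2}{2(1+\nu)}\,\rho^{K_+}.
\]

\medskip\noindent\emph{Consequences.} If $\limsup(\log p/\log n)\le1$, then $K_-\to\infty$ and $\mathcal R\to0$. Otherwise $p\ge n^{1+\delta}$ for some $\delta>0$ along a subsequence. There $K_+$ is bounded, so $\mathcal R$ stays away from zero. If $\log p/\log n\to1+\delta$, then both $K_-$ and $K_+$ tend to $1/\delta$. \qed

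\end{document}
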